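# Exact minimax and fixed-game rates of approximation of mixed Nash equilibria by entropy regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the error of the quantal response equilibrium (QRE) of a continuous two-player zero-sum game at large inverse temperature $\beta$. For $\alpha$-Hölder payoffs on tori, Nguyen, Iverson, Wijetunga, Chang and Wang (UAI 2026) placed the worst-case Nikaido–Isoda error between the orders $1/\beta$ and $\log\beta/\beta$, and left the gap open. We prove that this error equals $\beta^{-1}(P\log\beta-2\log\log\beta+C+o(1))$, with $P=(d_x+d_y)/\alpha$ and an explicit constant $C$. The first two terms hold for every smoothness $\alpha>0$, with $\alpha$ replaced by $\min(\alpha,2)$. We then characterize what one fixed game can do. For nondecreasing $D$, some game has error at least $\beta^{-1}(P\log\beta-D(\log\beta))$ at all large $\beta$ if and only if $\int^\infty e^{-D(t)/2}\,dt<\infty$. Finally, for smooth games with sparse non-degenerate equilibria, we find the exact coefficient of $1/\beta$. It can be arbitrarily larger than the previously stated value $(d_x+d_y)/2$.

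## 1 INTRODUCTION

A zero-sum game with compact strategy sets and a continuous payoff always has a mixed Nash equilibrium (MNE) [7]. Many algorithms aim at a regularized solution instead, in which each player is also rewarded for entropy with weight $1/\beta$. This solution is the quantal response equilibrium (QRE) [10]. It is the target of extragradient methods in finite games [3] and of Langevin descent-ascent in continuous games [6]. The accuracy of such methods is limited by the duality gap of the QRE in the original game.

Nguyen et al. [12] studied the worst case of this gap. For $\alpha$-Hölder payoffs on $\mathbb T^{d_x}\times\mathbb T^{d_y}$, they proved a lower bound of order $(d_x+d_y)/(\alpha\beta)$ and an upper bound larger by a factor $\log\beta$. They asked which is correct, and suggested that the logarithm might be removable.

**Contributions.** We show that the logarithm is necessary, and we identify the terms that follow it. Put $P=(d_x+d_y)/\min(\alpha,2)$.

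- **Minimax rates** (Section 5). For $\alpha\le1$ we compute the worst-case error up to $O(1/(\beta\log\beta))$. For every $\alpha>0$ it equals $\beta^{-1}(P\log\beta-2\log\log\beta+O(1))$. Thus derivatives beyond the second do not improve the rate (Theorem 4).
- **A single game at all temperatures** (Section 6). A minimax lower bound may use a different game for each $\beta$. We give a necessary and sufficient integral test for the lower bounds that one fixed game can satisfy (Theorem 6). A fixed game can match the first two terms of the minimax rate at all large $\beta$, but no fixed game stays within $O(1/\beta)$ of that rate.
- **Smooth payoffs with sparse non-degenerate MNE** (Section 7). We compute the error of each such game up to $O(\beta^{-2})$ (Theorem 11). The leading coefficient depends on the equilibrium weights and Hessians. This corrects [12, Proposition 16(1)], to which we give an explicit counterexample.

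## 2 RELATED WORKS

**Approximation quality of QRE.** Upper bounds on the duality gap appear in Cen et al. [3] for finite games and in Domingo-Enrich et al. [6] for continuous games. For Lipschitz games on cubes, Becker and Sunberg [2] give the bound $\beta^{-1}((d_x+d_y)\log\beta+O(1))$. The closest work is [12]. We use its formulation, its decomposition of the error into two Gibbs excess risks, and its idea of realizing prescribed potentials by a centered product. To our knowledge, its bound of order $1/\beta$ was the best lower bound for the classes considered here.

**Gibbs measures.** Bounding the excess risk of a Gibbs measure by a free energy is standard. Raginsky et al. [13] obtain the leading term $d\log\beta/(2\beta)$ in this way for smooth potentials. Related estimates appear in Holzmüller and Bach [8] and in Chizat's analysis of multiplicative updates on measures [4]. The leading term of our upper bounds is therefore not new. Our exact single-player solution uses Dinkelbach's linearization of a ratio [5], and extends the stationarity computation for finite games in [12, Appendix B]. The Lambert function appears in the softmax bounds of Milec et al. [11].

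**Fixed instances.** The distinction between minimax lower bounds and lower bounds for one fixed instance is familiar in learning theory [1]. We know of no earlier integral test of this kind for QRE. The sparsity and non-degeneracy assumptions of Section 7 come from Wang and Chizat [14]. The Hessian weights of a low-temperature Gibbs measure are classical [9].

## 3 PROBLEM SETTING AND STATEMENT

### 3.1 PROBLEM SETTING

**Games.** The strategy sets are the unit tori $\mathbb T^{d_x}$ and $\mathbb T^{d_y}$, with Lebesgue measure and the flat Euclidean distance. We write $\|x\|$ for the distance to $0$ and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. We identify measures with their densities, write $\mu[f]=\int f\,d\mu$, and extend the payoff $\ell$ bilinearly to measures. The first player minimizes. The Nikaido–Isoda error is

$$\mathrm{NI}_\ell(\mu,\nu)=\max_y\ell(\mu,y)-\min_x\ell(x,\nu),$$

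and it vanishes exactly at the MNE.

**Quantal response equilibria.** The QRE is the unique pair $(\mu_\beta,\nu_\beta)$ satisfying

$$\mu_\beta\propto e^{-\beta V_\beta},\qquad \nu_\beta\propto e^{-\beta W_\beta},\qquad V_\beta=\ell(\cdot,\nu_\beta),\qquad W_\beta=-\ell(\mu_\beta,\cdot);$$

see [6, 12]. With $H(\mu)=\int\mu\log\mu\ge0$, set

$$N_\ell(\beta)=\mathrm{NI}_\ell(\mu_\beta,\nu_\beta),\qquad h(\beta)=H(\mu_\beta)+H(\nu_\beta),\qquad t=\log\beta .$$

**Payoff classes.** Fix $L,B>0$, and let $[\,\cdot\,]_\alpha$ denote the Hölder seminorm. For $0<\alpha\le1$, the class $\mathcal L_\alpha$ consists of the payoffs with $\|\ell\|_\infty\le B$ and $[\ell]_\alpha\le L$ on the product torus, as in [12]. For $\alpha>1$, put $n=\lceil\alpha\rceil-1$. We then require that $\|\ell\|_\infty\le B$, that the partial derivatives of orders $1,\dots,n$ are bounded by $L$, and that those of order $n$ have $[\,\cdot\,]_{\alpha-n}\le L$. Define

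$$\gamma=\min(\alpha,2),\qquad p_x=d_x/\gamma,\qquad p_y=d_y/\gamma,\qquad P=p_x+p_y .$$

Constants in $O(\cdot)$ depend only on $d_x,d_y,\alpha,L,B$. Constants in $O_\ell(\cdot)$ may also depend on the game.

### 3.2 PROBLEM STATEMENT

Our first goal is to compute the minimax rate of [12],

$$\varepsilon_{\mathcal L}(\beta^{-1})=\inf_{0<\beta'\le\beta}\ \sup_{\ell\in\mathcal L}N_\ell(\beta').$$

Our second goal is to find how large $N_\ell(\beta)$ can remain as $\beta\to\infty$ when $\ell$ is fixed.

## 4 REDUCTION TO A SINGLE-PLAYER ANALYSIS

Since $\mu_\beta[V_\beta]+\nu_\beta[W_\beta]=0$, the error splits as in [12, Eq. (7)]:

$$N_\ell(\beta)=\big(\mu_\beta[V_\beta]-\min V_\beta\big)+\big(\nu_\beta[W_\beta]-\min W_\beta\big).\tag{1}$$

Taking logarithms of the Gibbs densities gives the equivalent form

$$\beta N_\ell(\beta)=\log\|\mu_\beta\|_\infty+\log\|\nu_\beta\|_\infty-h(\beta).\tag{2}$$

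The error is therefore large when the densities have tall peaks that carry little mass.

Let $\ell\in\mathcal L_\alpha$, and let $x_0$ minimize $V_\beta$. Then

$$0\le V_\beta(x)-V_\beta(x_0)\le L_0\|x-x_0\|^\gamma .\tag{3}$$

For $\alpha\le1$ this holds with $L_0=L$. For $\alpha>1$ it holds with $L_0=O(1)$, because $\nabla V_\beta$ is $(\gamma-1)$-Hölder and vanishes at $x_0$. Let $\beta\ge4$, and let $E$ be the ball of radius $\beta^{-1/\gamma}\le1/2$ about $x_0$. By (3),

$$\omega_{d_x}e^{-L_0}\beta^{-p_x}\|\mu_\beta\|_\infty\le\mu_\beta(E)\le1 .\tag{4}$$

The same bounds hold for the second player. In particular, $N_\ell(\beta)=O(t/\beta)$ by (2).

### 4.1 EXACT SOLUTION OF THE SINGLE-PLAYER PROBLEM

On a probability space with measure $\mathrm{vol}$, let $\mathcal E(U)=\int Ue^{-U}\big/\int e^{-U}$. The first term of (1) equals $\beta^{-1}\mathcal E(U)$ for $U=\beta(V_\beta-\min V_\beta)$. The next two lemmas are proved in Appendix A.

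**Lemma 1** (Extremal potential)**.** *Let $\bar U\ge0$ be bounded and measurable, and let $w=\sup_{0\le U\le\bar U}\mathcal E(U)$. The supremum is attained at $U=\min(\bar U,w+1)$, and*

$$e^{-w-1}=\int_0^{w+1}(w+1-u)\,e^{-u}\,\mathrm{vol}\{\bar U\le u\}\,du .\tag{5}$$

*Moreover, $\Phi-1-\log(1+\Phi)\le w\le\Phi$, where $\Phi=-\log\int e^{-\bar U}$.*

Under the constraint (3), the worst potential is thus a truncated cone. The full cone used in [12] keeps the Gibbs mass near its vertex. After truncation, almost all of the mass lies on the plateau.

Let $\mathrm W_0$ be the Lambert function, the inverse of $u\mapsto ue^u$ on $[0,\infty)$. For $p=d/\gamma$, define

$$c_d=\omega_d\,\Gamma(p+1),\qquad \Psi_d(\lambda)=p+\mathrm W_0\Big(\frac{\lambda^p}{e^{p+1}c_d}\Big).$$

Note that $\int_{\mathbb R^d}e^{-\lambda\|x\|^\gamma}dx=c_d\lambda^{-p}$. Since $\mathrm W_0(z)=\log z-\log\log z+o(1)$,

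$$\Psi_d(\lambda)=p\log\lambda-\log\log\lambda-\log(e\,p\,c_d)+o(1).\tag{6}$$

**Lemma 2** (Truncated cone)**.** *Let $w_d(\lambda)$ be the value in Lemma 1 for $\bar U=\lambda\|x\|^\gamma$ on $\mathbb T^d$. As $\lambda\to\infty$,*

$$w_d(\lambda)=\Psi_d(\lambda)+O(\lambda^{-p/2}).$$

*The Gibbs measure of the extremal potential gives the ball $\{\|x\|\le R\}$ mass at most $\omega_dR^d+O(1/\log\lambda)$, uniformly in $R$.*

### 4.2 FROM TWO POTENTIALS TO ONE GAME

The additive game $V(x)-W(y)$ realizes any two potentials, but its joint Hölder constant can exceed theirs by a fixed factor. The following extension of [12, Lemma 3] will let us avoid that loss.

**Lemma 3** (Weighted embedding)**.** *Let $V,W$ be continuous, $\mu\propto e^{-\beta V}$ and $\nu\propto e^{-\beta W}$. Let $\psi_1,\psi_2$ be continuous with $\mu[\psi_1]=\nu[\psi_2]=1$. Then*

$$\ell(x,y)=(V(x)-\mu[V])\,\psi_2(y)-(W(y)-\nu[W])\,\psi_1(x)$$

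*has QRE $(\mu,\nu)$ at $\beta$, and $N_\ell(\beta)=\mu[V]-\min V+\nu[W]-\min W$.*

*Proof.* We have $\ell(\cdot,\nu)=V-\mu[V]$ and $-\ell(\mu,\cdot)=W-\nu[W]$. Hence $(\mu,\nu)$ is the QRE, and (1) gives the error. □

## 5 MINIMAX RATES FOR CONTINUOUS GAMES

**Theorem 4.** *As $\beta\to\infty$, the following hold.*

1. (Hölder payoffs) *For $0<\alpha\le1$,*

$$\beta\,\varepsilon_{\mathcal L_\alpha}(\beta^{-1})=\Psi_{d_x}(\beta L)+\Psi_{d_y}(\beta L)+O(1/\log\beta).$$

*In particular,*

$$\varepsilon_{\mathcal L_\alpha}(\beta^{-1})=\frac1\beta\Big(\frac{d_x+d_y}{\alpha}\log(\beta L)-2\log\log\beta-\log\big(e^2p_xp_yc_{d_x}c_{d_y}\big)+o(1)\Big).$$

2. (Arbitrary smoothness) *For every $\alpha>0$,*

$$\varepsilon_{\mathcal L_\alpha}(\beta^{-1})=\frac{P\log\beta-2\log\log\beta+O(1)}{\beta}.$$

*For $\alpha\ge2$, the lower bound is attained by $C^\infty$ games with a unique, pure MNE, at which both potentials have a fixed positive definite Hessian.*

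Part 1 answers the question of [12, Remark 14]. Part 2 shows that a uniform lower bound on the curvature does not by itself remove the logarithm, contrary to [12, Remark 18].

The upper bounds follow from (1), (3) and Lemma 2. For the lower bound in part 1, we apply Lemma 3 to two truncated cones, with weights that vanish near the origin. The two wells then occupy separate parts of the product torus, so their Hölder constants do not add. For part 2, we place a smooth well at depth about $p_x\log\beta/\beta$ below a plateau. The full proof is in Appendix B.

**Remark 5** (Non-asymptotic form)**.** Let $\alpha\le1$. Let $w_x,w_y$ be the values in Lemma 1 for $\bar U=\beta\min(L\|\cdot\|^\alpha,2B)$ on the two tori. Then, for all values of the parameters,

$$\tfrac12(w_x+w_y)\le\beta\,\varepsilon_{\mathcal L_\alpha}(\beta^{-1})\le w_x+w_y .$$

The upper bound follows from (1). For the lower bound, take $\ell=(U_1(x)-U_2(y))/(2\beta)\in\mathcal L_\alpha$, where $U_1,U_2$ are the extremal potentials. Then use that the Gibbs excess of a fixed potential is nonincreasing in the inverse temperature [12, Lemma 1].

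## 6 A SINGLE GAME AT ALL TEMPERATURES

The games behind Theorem 4 depend on $\beta$. The next theorem describes exactly what is lost by fixing the game.

**Theorem 6** (Integral test)**.** *Let $\alpha>0$, and let $D:[1,\infty)\to\mathbb R$ be nondecreasing. The following are equivalent.*

1. *There is a game $\ell\in\mathcal L_\alpha$ such that, for all sufficiently large $\beta$,*
$$N_\ell(\beta)\ge\frac{P\log\beta-D(\log\beta)}{\beta}.$$
2. $\displaystyle\int_1^\infty e^{-D(t)/2}\,dt<\infty$.

*When these hold and $\alpha\ge2$, the game can be taken to be $C^\infty$.*

For example, a fixed game satisfying

$$\beta N_\ell(\beta)\ge P\log\beta-2\log\log\beta-c\log\log\log\beta\qquad\text{for all large }\beta$$

exists if and only if $c>2$. The minimax rate corresponds to $D(t)=2\log t+O(1)$, which just fails the test.

**Remark 7** (Interaction is necessary)**.** Suppose that $\ell=V(x)-W(y)\in\mathcal L_\alpha$. Differentiating the two log-partition functions and using (4) gives

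$$\int_0^\beta N_\ell(b)\,db=\log\|\mu_\beta\|_\infty+\log\|\nu_\beta\|_\infty\le P\log\beta+O(1).$$

Hence $\liminf_{\beta\to\infty}\beta N_\ell(\beta)\le P$. A logarithm that persists at all large $\beta$ cannot come from two independent single-player problems.

Both directions of Theorem 6 use the following consequence of the zero-sum structure. It rests on a standard identity for regularized games (compare [3]). For pairs $z=(\mu,\nu)$, we let $H$ and $\mathrm{KL}$ denote sums over the two players. Write $z_\beta=(\mu_\beta,\nu_\beta)$. All proofs for this section are in Appendix C.

**Lemma 8** (Entropy along the QRE path)**.** *If $\beta<\beta'$, then*

$$\mathrm{KL}(z_{\beta'}\|z_\beta)\le h(\beta')-h(\beta).$$

*If $z^*$ is an MNE with bounded densities, then*

$$h(\beta)+\mathrm{KL}(z^*\|z_\beta)\le H(z^*).$$

*The function $N_\ell$ is continuous.*

### 6.1 UPPER BOUND

**Proposition 9.** *Uniformly over $\ell\in\mathcal L_\alpha$,*

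$$\int_4^\infty\exp\Big(\frac{\beta N_\ell(\beta)-P\log\beta}{2}\Big)\frac{d\beta}{\beta}=O(1).$$

The idea is that a peak can keep pace with $\beta^{p_x}$ only if mass keeps moving into smaller balls. By Lemma 8, each such move increases $h$ permanently, and $h$ is subtracted in (2).

### 6.2 LOWER BOUND

We define the following functions on both tori, using the same symbols.

- **A well.** Let $\zeta$ be smooth with values in $[0,1]$, equal to $1$ for $\|x\|\le1/16$ and to $0$ for $\|x\|\ge1/8$. Put $A(x)=\zeta(x)\|x\|^\gamma$. Let $\phi$ be smooth with values in $[0,1]$, equal to $1$ near $0$ and to $0$ for $\|x\|\ge1/16$.
- **Two families of slabs.** Take $v_k>0$ for $k\ge1$, with $\sum_kv_k\le1/8$ and $\inf_k2^kv_k>0$. Choose disjoint open intervals $I_k\subset(1/8,1/4)$ of lengths $v_k$. Fix a smooth nonnegative bump, compactly supported in $(0,1)$, with maximum $1$. Let $\theta_k(x)$ be this bump transported affinely to $I_k$, as a function of the first coordinate $x_1$. Let $\tau_k$ be the translate of $\theta_k$ by $1/8$ in that coordinate.
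- **A plateau.** All of these functions vanish on $\Pi=\{3/8\le x_1\le7/8\}$.

Put $F_k=2^{-k}\theta_k-\phi$ and $s_k=\exp(-2^{k-1})$. For a small constant $\kappa>0$, define

$$\ell(x,y)=\kappa\Big(A(x)-A(y)+\sum_{k\ge1}s_k\big(F_k(x)\tau_k(y)-F_k(y)\tau_k(x)\big)\Big).\tag{7}$$

**Proposition 10.** *For small $\kappa$, the game (7) belongs to $\mathcal L_\alpha$, and it is $C^\infty$ if $\alpha\ge2$. With $k=\lfloor\log_2\log\beta\rfloor$, it satisfies*

$$\beta N_\ell(\beta)\ge P\log\beta+2\log(2^{-k}v_k)-O_\ell(1)\qquad(\beta\to\infty).$$

By playing where $\tau_k=1$, the opponent profits from any violation of $\mu[\phi]\ge2^{-k}\mu[\theta_k]$. When $\log\beta$ is of order $2^k$, this forces mass of order at least $2^{-k}v_k$ into a well of volume about $\beta^{-p_x}$. Meanwhile, uniform play on $\Pi$ is an MNE, so $h$ stays bounded. Identity (2) then gives the bound.

## 7 SMOOTH PAYOFFS WITH SPARSE NON-DEGENERATE MNE

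Let $\mathcal L_{\rm sp}$ be the class of $C^\infty$ payoffs for which every MNE $(\mu^*,\nu^*)$ has the following properties.

- **Sparsity.** We have $\mu^*=\sum_ia_i\delta_{x_i}$ and $\nu^*=\sum_jb_j\delta_{y_j}$, with finitely many atoms and positive weights.
- **Non-degeneracy.** The minimizers of $V^*=\ell(\cdot,\nu^*)$ are exactly the $x_i$, and those of $W^*=-\ell(\mu^*,\cdot)$ are exactly the $y_j$. The Hessians $S_i=\nabla^2V^*(x_i)$ and $T_j=\nabla^2W^*(y_j)$ are positive definite.

This is the class of [12, Section 7], with the gap condition there understood to exclude minimizers outside the supports. Define

$$q_i=a_i\sqrt{\det S_i},\qquad r_j=b_j\sqrt{\det T_j}.$$

**Theorem 11.** *Every $\ell\in\mathcal L_{\rm sp}$ has a unique MNE, and*

$$N_\ell(\beta)=\frac1\beta\Big(\frac{d_x+d_y}{2}+\sum_ia_i\log\frac{\max_kq_k}{q_i}+\sum_jb_j\log\frac{\max_kr_k}{r_j}\Big)+O_\ell(\beta^{-2}).$$

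Proposition 16(1) of [12] states this expansion without the two sums. That statement is correct exactly when all the $q_i$ coincide and all the $r_j$ coincide, as in the symmetric game tested numerically there. Its proof treats every well of $V_\beta$ as a global minimum. In general, the depths of the wells must differ at order $1/\beta$ for the Gibbs measure to reproduce the weights $a_i$. These differences produce the two sums. The proof of Theorem 11 is in Appendix D.

**Example 12.** Let $d_x=d_y=1$ and $0\le m<1$, and put

$$G(u)=\sin^2(2\pi u)\,(1+m\cos2\pi u),\qquad \ell(x,y)=G(x)-G(y)+\cos(2\pi x)\cos(2\pi y).$$

The pair $\mu^*=\nu^*=\frac12(\delta_0+\delta_{1/2})$ has $V^*=W^*=G$, so it is an MNE. Any optimal strategy is supported on $\{0,1/2\}$ and leaves the opponent indifferent between these two points. Hence the MNE is unique. The second derivatives of $G$ at the two points are $8\pi^2(1\pm m)$, so $\ell\in\mathcal L_{\rm sp}$. Theorem 11 gives

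$$\lim_{\beta\to\infty}\beta N_\ell(\beta)=1+\frac12\log\frac{1+m}{1-m}.$$

Every value in $[1,\infty)$ occurs, although $(d_x+d_y)/2=1$.

## 8 DISCUSSION AND CONCLUSION

To guarantee a duality gap $\epsilon$ over $\mathcal L_\alpha$, it is necessary and sufficient to take $\beta=(P+o(1))\,\epsilon^{-1}\log(1/\epsilon)$. Theorem 6 shows that the same leading behavior occurs along the QRE path of one fixed game. For sparse non-degenerate games, $\beta$ of order $1/\epsilon$ suffices, but the constant cannot be chosen from the dimensions alone.

Two questions remain. We have not computed the constant term of the minimax rate for $\alpha>1$. Also, the game (7) uses cutoff functions, so it does not determine the largest coefficient of $\log\beta/\beta$ that a fixed real-analytic game can have.

## A PROOFS FOR THE SINGLE-PLAYER ANALYSIS (SECTION 4)

*Proof of Lemma 1.* For $c\ge0$, let $f_c(u)=(u-c)e^{-u}$. Since $f_c'(u)=(c+1-u)e^{-u}$, the function $U_c=\min(\bar U,c+1)$ maximizes $f_c(U)$ pointwise over $0\le U\le\bar U$.

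The map $c\mapsto\int f_c(U_c)$ is continuous, nonnegative at $0$, and negative for $c>\sup\bar U$. Let $c$ be a zero of this map. Every admissible $U$ has $\int f_c(U)\le0$, that is, $\mathcal E(U)\le c$. Equality holds for $U_c$. Hence $c=w$, and $U_w$ is extremal.

Pointwise,

$$e^{-w-1}-f_w(U_w)=\int_0^{w+1}f_w'(u)\,\mathbf 1\{\bar U\le u\}\,du .\tag{8}$$

Integrating over the space gives (5).

Next, let $\mu\propto e^{-U}$. Then $\mathcal E(U)=-\log\int e^{-U}-H(\mu)\le\Phi$, so $w\le\Phi$. The left side of (8) vanishes where $\bar U\ge w+1$. Elsewhere it equals $e^{-w-1}+(w-\bar U)e^{-\bar U}$, which is at most $(1+w)e^{-\bar U}$. Integrating gives $e^{-w-1}\le(1+w)e^{-\Phi}\le(1+\Phi)e^{-\Phi}$, which is the stated lower bound. □

*Proof of Lemma 2.* Write $w=w_d(\lambda)$. Here $\Phi=p\log\lambda+O(1)$, so Lemma 1 gives $w=p\log\lambda+O(\log\log\lambda)$. For large $\lambda$ and $u\le w+1$, the set $\{\bar U\le u\}$ is therefore a Euclidean ball, of volume $\omega_d(u/\lambda)^p$. Extending the integral in (5) to infinity yields

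$$e^{-w-1}=c_d\lambda^{-p}\,(w-p+\eta),\qquad \eta=\frac1{\Gamma(p+1)}\int_{w+1}^\infty(u-w-1)u^pe^{-u}\,du .$$

We have $0\le\eta=O(w^pe^{-w})=O(\lambda^{-p/2})$.

Put $q=w-p+\eta$. Then $qe^q=e^\eta\lambda^p/(e^{p+1}c_d)$. The map $a\mapsto\mathrm W_0(e^a)$ is increasing and $1$-Lipschitz, so $\Psi_d(\lambda)-\eta\le w\le\Psi_d(\lambda)$.

The extremal potential is at most $w+1$, so its partition function is at least $e^{-w-1}$. Its Gibbs density is therefore at most $1$ on the plateau $\{\bar U\ge w+1\}$. The mass off the plateau is at most $e^{w+1}c_d\lambda^{-p}=1/q=O(1/\log\lambda)$. □

## B PROOFS FOR MINIMAX RATES (SECTION 5)

*Proof of Theorem 4.* Write $\bar N(\beta)=\sup_{\ell\in\mathcal L_\alpha}N_\ell(\beta)$.

**Upper bounds.** By (1) and (3), $\beta\bar N(\beta)\le w_{d_x}(\beta L_0)+w_{d_y}(\beta L_0)$. Lemma 2 and (6) give both upper bounds.

**Lower bound in part 1.** Let $L'\in[L/2,L]$, to be chosen later. All estimates below are uniform in $L'$. Let $V,W$ be $\beta^{-1}$ times the extremal potentials of Lemma 2 for $\lambda=\beta L'$. Let $\mu,\nu$ be their Gibbs measures. Since $\beta\mu[V]=w_{d_x}(\beta L')$,

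$$V-\mu[V]=\beta^{-1}-f,\qquad f(x)=\Big(\frac{w_{d_x}(\beta L')+1}{\beta}-L'\|x\|^\alpha\Big)_+ .$$

Likewise $W-\nu[W]=\beta^{-1}-g$. The functions $f$ and $g$ have Hölder seminorm at most $L'$ and supremum $O(t/\beta)$. For large $\beta$, they are supported in the ball of radius $\rho=1/t$ about $0$.

Let $\chi(x)=\min\{1,(\|x\|/\rho-2)_+\}$. It vanishes for $\|x\|\le2\rho$, equals $1$ for $\|x\|\ge3\rho$, and has $[\chi]_\alpha\le\rho^{-\alpha}\le t$. By Lemma 2, both $\mu[\chi]$ and $\nu[\chi]$ equal $1-O(1/t)$. Apply Lemma 3 with $\psi_1=\chi/\mu[\chi]$ and $\psi_2=\chi/\nu[\chi]$. The resulting game is

$$\ell(x,y)=-f(x)\psi_2(y)+g(y)\psi_1(x)+\beta^{-1}\big(\psi_2(y)-\psi_1(x)\big).$$

Its supremum norm is $O(t/\beta)$, which is at most $B$ for large $\beta$. The last term has seminorm $O(t/\beta)$. By the product rule, each of the first two terms has seminorm at most $L'(1+O(1/t))+O(t^2/\beta)$.

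The first term is supported in $\{\|x\|\le\rho\}$ and the second in $\{\|x\|\ge2\rho\}$. If two points are at distance less than $\rho$, one of these terms vanishes at both points. If they are at distance at least $\rho$, the Hölder quotient of the sum is $O(\rho^{-\alpha}t/\beta)=O(t^2/\beta)$. Hence $[\ell]_\alpha\le L'(1+C_1/t)$, with $C_1$ independent of $L'$.

Choose $L'=L/(1+C_1/t)$, so that $\ell\in\mathcal L_\alpha$. The function $\Psi_d$ is $p$-Lipschitz in $\log\lambda$. Therefore

$$\beta\bar N(\beta)\ge w_{d_x}(\beta L')+w_{d_y}(\beta L')\ge\Psi_{d_x}(\beta L)+\Psi_{d_y}(\beta L)-O(1/t).$$

**Lower bound in part 2.** Take $A$ and $\phi$ from Section 6.2. The function $A$ has the regularity required in $\mathcal L_\alpha$, and it is $C^\infty$ when $\alpha\ge2$. Put

$$\Lambda=p_xt-\log t,\qquad V=\kappa A-\beta^{-1}\Lambda\phi,$$

and define $W$ in the same way with $p_y$. For a small fixed $\kappa>0$ and large $\beta$, the game $V(x)-W(y)$ lies in $\mathcal L_\alpha$.

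We have $\beta(V-V(0))=\beta\kappa A+\Lambda(1-\phi)$, so $0$ is the only minimizer of $V$. The same holds for $W$. The unique MNE is $(\delta_0,\delta_0)$. When $\alpha\ge2$, both Hessians there equal $2\kappa I$.

Since $V=0$ on $\Pi$, we have $\int e^{-\beta V}\ge1/2$. The Gibbs mass of $\{\phi>0\}$ is thus at most $2e^\Lambda c_{d_x}(\kappa\beta)^{-p_x}=O(1/t)$. Outside that set, $\beta(V-\min V)\ge\Lambda$. So $\beta$ times the Gibbs excess of $V$ is at least $\Lambda(1-O(1/t))=\Lambda-O(1)$. Adding the two players gives

$$\beta\bar N(\beta)\ge Pt-2\log t-O(1).$$

**The infimum over temperatures.** Each lower bound has the form $\bar N(\beta)\ge e^{-t}R(t)$ for $\beta\ge\beta_0$, where $R\to\infty$ and $R'$ is bounded. After enlarging $\beta_0$, the right side decreases to $0$. For $\beta'\le\beta_0$, the fixed game $\ell_0=\kappa A(x)$ gives

$$\bar N(\beta')\ge N_{\ell_0}(\beta')\ge N_{\ell_0}(\beta_0)>0,$$

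because the derivative of a Gibbs mean in $\beta$ is minus a variance. Hence $\inf_{\beta'\le\beta}\bar N(\beta')\ge e^{-t}R(t)$ for all large $\beta$. □

## C PROOFS FOR A SINGLE GAME (SECTION 6)

### C.1 PROOF OF LEMMA 8

For pairs $z=(\mu,\nu)$ and $z'=(\mu',\nu')$, put $\Omega(z,z')=\ell(\mu,\nu')-\ell(\mu',\nu)$. This form is antisymmetric. Suppose that $z'$ has bounded densities. Integrate $\log\mu_\beta$ against $\mu'-\mu_\beta$ and $\log\nu_\beta$ against $\nu'-\nu_\beta$, and add. The QRE equations give

$$\beta\,\Omega(z_\beta,z')=H(z')-h(\beta)-\mathrm{KL}(z'\|z_\beta).\tag{9}$$

If $z'$ is an MNE, the left side is nonnegative. This proves the second claim.

Now apply (9) to $(z_\beta,z_{\beta'})$ and to $(z_{\beta'},z_\beta)$. Antisymmetry yields

$$\Big(1-\frac\beta{\beta'}\Big)\big(h(\beta')-h(\beta)\big)=\mathrm{KL}(z_{\beta'}\|z_\beta)+\frac\beta{\beta'}\,\mathrm{KL}(z_\beta\|z_{\beta'}).$$

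This proves the first claim. Since $0\le h(\beta)\le4\beta\|\ell\|_\infty$, the same identity and Pinsker's inequality show that $z_\beta$ is continuous in total variation. Hence $N_\ell$ is continuous. □

### C.2 PROOF OF PROPOSITION 9

For $\beta\ge4$, define

$$M_x=\beta^{-p_x}\|\mu_\beta\|_\infty,\qquad M_y=\beta^{-p_y}\|\nu_\beta\|_\infty,\qquad M=M_x+M_y,\qquad Q=Me^{-h/2}.$$

By (2), the integrand equals $\sqrt{M_xM_y}\,e^{-h/2}$, which is at most $Q/2$. By (4), $Q=O(1)$.

Fix $K>1$ with $2e^{L_0}K^{-\min(p_x,p_y)}\le1/2$. We use the inequalities

$$\mu_{K\beta}\le2\mu_\beta+2\big(\sqrt{\mu_{K\beta}}-\sqrt{\mu_\beta}\big)^2,\qquad \int\big(\sqrt{\mu_{K\beta}}-\sqrt{\mu_\beta}\big)^2\le\mathrm{KL}(\mu_{K\beta}\|\mu_\beta).$$

Integrate the first over the ball of (4) at inverse temperature $K\beta$. This ball has volume $\omega_{d_x}(K\beta)^{-p_x}$, so

$$\omega_{d_x}e^{-L_0}M_x(K\beta)\le2\omega_{d_x}K^{-p_x}M_x(\beta)+2\,\mathrm{KL}(\mu_{K\beta}\|\mu_\beta).$$

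The same holds for the second player. Put $\Delta=h(K\beta)-h(\beta)\ge0$. By Lemma 8 and the choice of $K$,

$$M(K\beta)\le\tfrac12M(\beta)+C_2\Delta,\qquad C_2=O(1).$$

Multiply by $e^{-h(K\beta)/2}$ and use $\Delta\le2(e^{\Delta/2}-1)$. This gives

$$Q(K\beta)\le\tfrac12Q(\beta)+2C_2\big(e^{-h(\beta)/2}-e^{-h(K\beta)/2}\big).$$

Sum this inequality at $\beta,K\beta,\dots,K^{n-1}\beta$. The last terms telescope, and we obtain

$$\sum_{j=0}^nQ(K^j\beta)\le2Q(\beta)+4C_2=O(1).$$

Let $n\to\infty$, and integrate over $\beta\in[4,4K]$ against $d\beta/\beta$. □

### C.3 PROOF OF PROPOSITION 10

In this proof, $c$ and $C$ denote positive constants that may depend on the game and may change from line to line.

**Regularity.** Since $v_j\ge c2^{-j}$, the $C^n$ norms of $\theta_j$ and $\tau_j$ grow at most like $2^{jn}$ for each fixed $n$. The coefficients $s_j$ decay doubly exponentially, so the series in (7) converges in every $C^n$. Thus $\ell$ is as regular as $A$, and it lies in $\mathcal L_\alpha$ for small $\kappa$.

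**The density.** Put $\lambda_j=\beta\kappa s_j\nu_\beta[\tau_j]\ge0$ and $\Lambda=\sum_j\lambda_j$. The well, the slabs and the plateau are disjoint. The QRE equation therefore gives, for some $Z>0$,

$$\mu_\beta(x)=\begin{cases}Z^{-1},&x\in\Pi,\\ Z^{-1}\exp\big(-2^{-j}\lambda_j\theta_j(x)\big),&x_1\in I_j,\\ Z^{-1}\exp\big(\Lambda\phi(x)-\beta\kappa\|x\|^\gamma\big),&\|x\|\le1/16.\end{cases}\tag{10}$$

**Bounded entropy.** If $y\in\Pi$, then $\ell(x,y)=\kappa A(x)\ge0$. If $x\in\Pi$, then $\ell(x,y)=-\kappa A(y)\le0$. Hence the uniform measures on the two plateaus form an MNE $z^*=(\mu^*,\nu^*)$. The value of the game is $0$, and $H(z^*)=\log4$. Lemma 8 gives

$$h(\beta)\le\log4,\qquad \log(2Z)=\mathrm{KL}(\mu^*\|\mu_\beta)\le\log4 .$$

In particular, $Z\le2$.

**The $k$-th slab keeps its mass.** By (10), $\mu_\beta(0)=e^\Lambda/Z$. So (4) gives $\Lambda\le p_xt+C$. Since $2^k\le t<2^{k+1}$, it follows that $2^{-k}\lambda_k\le C$. The middle line of (10) then gives

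$$\mu_\beta[\theta_k]\ge c\,v_k .$$

**The opponent forces mass into the well.** Choose $y$ with $\tau_k(y)=1$. At this point $A$, every $F_j$, and every $\tau_j$ with $j\ne k$ vanish. Also $\min_x\ell(x,\nu_\beta)\le0$, since the value of the game is $0$. Therefore

$$\kappa s_k\,\mu_\beta[F_k]\le\kappa\mu_\beta[A]+\kappa s_k\,\mu_\beta[F_k]=\ell(\mu_\beta,y)\le N_\ell(\beta)\le Ct/\beta .$$

We have $s_k\ge e^{-t/2}=\beta^{-1/2}$, so

$$\mu_\beta[\phi]\ge2^{-k}\mu_\beta[\theta_k]-Ct\beta^{-1/2}.$$

Since $2^{-k}v_k\ge c4^{-k}\ge ct^{-2}$, the last term is negligible. Hence $\mu_\beta[\phi]\ge c\,2^{-k}v_k$ for large $\beta$.

**The peak.** The last line of (10) gives $\mu_\beta(x)\le\mu_\beta(0)e^{-\beta\kappa\|x\|^\gamma}$ on the support of $\phi$. Thus $\mu_\beta[\phi]\le C\beta^{-p_x}\mu_\beta(0)$, and

$$\|\mu_\beta\|_\infty\ge c\,\beta^{p_x}\,2^{-k}v_k .$$

The game (7) keeps its form when the players are exchanged and the sign is reversed. So the same argument gives $\|\nu_\beta\|_\infty\ge c\,\beta^{p_y}2^{-k}v_k$. Substituting these bounds and $h\le\log4$ into (2) completes the proof. □

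### C.4 PROOF OF THEOREM 6

If condition 1 holds, then $e^{-D(t)/2}$ is eventually at most the integrand of Proposition 9. Since $dt=d\beta/\beta$, condition 2 follows.

Conversely, assume condition 2. By Cauchy condensation, the sequence

$$u_k=2^ke^{-D(2^k)/2}+2^{-k}$$

is summable. Let $R_k=\sum_{j\ge k}u_j$, so that $R_k\to0$. Since $u_k/\sqrt{R_k}\le2(\sqrt{R_k}-\sqrt{R_{k+1}})$, the sequence $u_k/\sqrt{R_k}$ is also summable. Put $v_k=c_0u_k/\sqrt{R_k}$, with $c_0>0$ chosen so that $\sum_kv_k\le1/8$. Then $2^kv_k\ge c_0/\sqrt{R_1}$, so Proposition 10 applies.

For $k=\lfloor\log_2t\rfloor$, monotonicity of $D$ gives

$$2\log(2^{-k}v_k)\ge-D(t)+2\log c_0+\log(1/R_k).$$

The last term tends to infinity, so it eventually exceeds the constant terms here and in Proposition 10. This proves condition 1. □

## D PROOFS FOR SMOOTH SPARSE MNE (SECTION 7)

*Proof of Theorem 11.* Constants in this proof may depend on $\ell$. Fix an MNE $(\mu^*,\nu^*)$.

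**Stage 1: rigidity and uniqueness.** Let $\sigma$ be a signed measure on $\{y_j\}$ with total mass zero. Suppose that $\ell(\cdot,\sigma)$ takes the same value at all the $x_i$ and has zero gradient there. We claim that $\sigma=0$.

Let $J$ be the set of $s\in\mathbb R$ for which $(\mu^*,\nu^*+s\sigma)$ is an MNE. It is closed and contains $0$. Let $s\in J$, and apply the definition of $\mathcal L_{\rm sp}$ to this MNE. The support of $\nu^*+s\sigma$ is $\arg\min W^*=\{y_j\}$, so all its weights are positive. The minimizers of $\ell(\cdot,\nu^*+s\sigma)$ are exactly the $x_i$, and they are non-degenerate.

Both properties persist under small changes of $s$, because $\ell(x,\sigma)$ equals a common constant plus $O(\|x-x_i\|^2)$ near each $x_i$. The two strategies then remain best responses to each other, so $J$ is open. Hence $J=\mathbb R$, which forces $\sigma=0$. The same claim holds with the players exchanged.

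If $(\mu',\nu')$ is another MNE, then so is $(\mu^*,\nu')$, since the game is zero-sum. The claim applies to $\sigma=\nu'-\nu^*$, so $\nu'=\nu^*$. Similarly $\mu'=\mu^*$.

**Stage 2: Laplace expansion in each well.** The functional $\mathrm{NI}_\ell$ is weakly continuous, and $N_\ell(\beta)\to0$. By compactness and uniqueness, the QRE converges weakly to the MNE. Consequently $V_\beta\to V^*$ in every $C^n$.

Choose small disjoint balls $E_i$ about the $x_i$ on which $V^*$ is strongly convex. For large $\beta$, the function $V_\beta$ is uniformly strongly convex on $E_i$. It has a unique critical point $x_i^\beta\to x_i$ there, with Hessian $S_i^\beta\to S_i$. Outside $\bigcup_iE_i$, it exceeds its minimum by a fixed amount, so the Gibbs mass outside is exponentially small.

On $E_i$, put $u=\sqrt\beta\,(x-x_i^\beta)$. Taylor's theorem and uniform strong convexity give

$$e^{-\beta(V_\beta(x)-V_\beta(x_i^\beta))}=e^{-u^\top S_i^\beta u/2}\big(1-\beta^{-1/2}C_i^\beta(u)\big)+O\big(\beta^{-1}e^{-c\|u\|^2}\big),$$

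where $c>0$ and $C_i^\beta$ is a homogeneous cubic with bounded coefficients. Extending the domain of $u$ to $\mathbb R^{d_x}$ costs an exponentially small error, and odd terms then integrate to zero. We obtain, for smooth $f$,

$$\int_{E_i}e^{-\beta V_\beta}=e^{-\beta V_\beta(x_i^\beta)}\,\frac{(2\pi/\beta)^{d_x/2}}{\sqrt{\det S_i^\beta}}\,\big(1+O(1/\beta)\big),\tag{11}$$

$$\mu_\beta[f\mid E_i]=f(x_i^\beta)+O(\|f\|_{C^2}/\beta),\tag{12}$$

$$\beta\,\mu_\beta\big[V_\beta-V_\beta(x_i^\beta)\mid E_i\big]=d_x/2+O(1/\beta).\tag{13}$$

Let $a_i^\beta=\mu_\beta(E_i)/\mu_\beta(\bigcup_kE_k)$ and $q_i^\beta=a_i^\beta\sqrt{\det S_i^\beta}$. Then $a_i^\beta\to a_i$ and $q_i^\beta\to q_i>0$. By (11),

$$\beta\big(V_\beta(x_i^\beta)-V_\beta(x_k^\beta)\big)=\log(q_k^\beta/q_i^\beta)+O(1/\beta).\tag{14}$$

Since $\min V_\beta=\min_kV_\beta(x_k^\beta)$, equations (13) and (14) give

$$\beta\big(\mu_\beta[V_\beta]-\min V_\beta\big)=\frac{d_x}2+\sum_ia_i^\beta\log\frac{\max_kq_k^\beta}{q_i^\beta}+O(1/\beta).\tag{15}$$

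Define $b_j^\beta$ and $y_j^\beta$ in the same way for the second player. Formula (15) and its counterpart already give the stated leading coefficient. To bound the remainder, we show that the weights and Hessians converge at rate $O(1/\beta)$.

**Stage 3: the remainder.** Let $\xi$ denote a list of weights and positions for two atomic probability measures $\tilde\mu,\tilde\nu$, with atoms $\tilde x_i,\tilde y_j$. Let $\mathcal F(\xi)$ be the vector with entries

$$\ell(\tilde x_i,\tilde\nu)-\ell(\tilde x_1,\tilde\nu),\qquad \nabla_x\ell(\tilde x_i,\tilde\nu),\qquad \ell(\tilde\mu,\tilde y_j)-\ell(\tilde\mu,\tilde y_1),\qquad \nabla_y\ell(\tilde\mu,\tilde y_j).$$

This smooth map vanishes at the list $\xi^*$ of the MNE. Let $\xi^\beta=(a^\beta,x^\beta,b^\beta,y^\beta)$, which converges to $\xi^*$. By (12), the potentials generated by $\xi^\beta$ are within $O(1/\beta)$ of $V_\beta$ and $W_\beta$ in $C^2$. Together with (14) and $\nabla V_\beta(x_i^\beta)=0$, and their counterparts for $W_\beta$, this gives $\mathcal F(\xi^\beta)=O(1/\beta)$.

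We show that the differential of $\mathcal F$ at $\xi^*$ is injective. Let $(\dot a,\dot x,\dot b,\dot y)$ be in its kernel, with $\sum_i\dot a_i=\sum_j\dot b_j=0$. Define the distribution

$$\dot\mu[f]=\sum_i\big(\dot a_if(x_i)+a_i\,\dot x_i\cdot\nabla f(x_i)\big),$$

and define $\dot\nu$ in the same way. Put $\dot V=\ell(\cdot,\dot\nu)$ and $\dot W=-\ell(\dot\mu,\cdot)$. The kernel equations say that $\dot V(x_i)$ is independent of $i$ and that $\nabla\dot V(x_i)=-S_i\dot x_i$. The analogous statements hold for $\dot W$. By bilinearity, $\dot\mu[\dot V]=-\dot\nu[\dot W]$. Hence

$$0=\dot\mu[\dot V]+\dot\nu[\dot W]=-\sum_ia_i\,\dot x_i^\top S_i\dot x_i-\sum_jb_j\,\dot y_j^\top T_j\dot y_j .$$

So $\dot x=0$ and $\dot y=0$. The measure $\dot\nu$ now satisfies the hypotheses of the claim in Stage 1, so $\dot b=0$. Similarly $\dot a=0$.

Injectivity gives $\|\xi-\xi^*\|\le C\|\mathcal F(\xi)\|$ near $\xi^*$. Hence $\xi^\beta-\xi^*=O(1/\beta)$. By the $C^2$ estimate above, also $S_i^\beta-S_i=O(1/\beta)$. The sum in (15) is locally Lipschitz in the weights and Hessians, so replacing them by their limits costs $O(1/\beta)$. The same holds for the second player, and (1) completes the proof. □
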